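# Batch Acceptance For Non-Perishable Products With Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer is offered a batch of a non-perishable product whose market size is unknown. If he takes it, he must sell every unit before the shelf can be reused, pricing dynamically and learning from a Poisson stream of sales. We ask which batch sizes he should accept. We use the model of Araman and Caldentey (2009), which has no purchase cost, with a smooth and strictly concave revenue function and any compactly supported prior. For each of three properties, we identify exactly the demand curves under which it holds for all priors and all opportunity costs. First, the retailer never accepts a product whose expected market size is below break-even if and only if demand lies under an explicit inverse-square curve. For the remaining curves we compute how far below break-even he can go. Second, his value is U-shaped in the batch size if and only if the hazard rate of reservation prices satisfies a single-crossing condition. Third, one large batch is at least as good as a sequence of smaller batches of independent products with the same prior if and only if the hazard rate is nondecreasing. Finally, we list all sets of acceptable batch sizes that occur as the instance varies. They are the set of all sizes and the finite or cofinite sets that omit size one.

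**Keywords:** Dynamic pricing, Bayesian demand learning, batch size, opportunity cost, hazard rate, intensity control.

## 1 Introduction

This paper studies how the size of a batch affects a retailer's willingness to carry a product of unknown popularity. We focus on a retailer who has no outlet and no right of return, so that price is his only means of clearing a product that sells badly.

For such a retailer a large batch cuts both ways. It allows him to profit longer from a success and to apply what he learns to more units. It also blocks the shelf longer after a failure. Araman and Caldentey (2009), henceforth AC, model this trade-off through a reward that is collected once the shelf is free. For a two-point prior, they prove that a linear approximation of the value function is eventually increasing in inventory. They also observe, in a numerical example with exponential demand, that larger batches are accepted at more pessimistic beliefs. This raises a broader question: *which sets of batch sizes can an optimizing retailer accept?* We show that the shape of the demand curve decides whether any structure is guaranteed.

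The model is set out in Section 2. Throughout, the revenue function is smooth and strictly concave, the prior has compact support, and purchase costs are ignored. We then impose three successively stronger conditions on demand. Section 3 asks whether markdowns can make a below-average product worth carrying. Section 4 determines when the value is U-shaped in the batch size. Section 5 compares one large batch with several small batches of independent products. Section 6 drops the three conditions and classifies all acceptance sets. Extensions and concluding remarks follow in Sections 7 and 8.

The main contribution is that each condition is necessary as well as sufficient for its conclusion to hold for all priors and opportunity costs. Two-point priors suffice for the three converses. The results concern the exact value function at every inventory level. In particular, they prove the monotonicity that AC observe numerically and identify the demand curves for which it can fail.

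The managerial lessons are as follows. When reservation prices have an increasing hazard rate, a retailer who must sell out should carry only products whose expected demand beats his opportunity cost. He may still refuse a small batch of such a product, but he should never refuse a batch larger than one he would accept. Nor does he gain by splitting the batch among independent products with the same prior that are sold in turn. Each of these rules can fail for other demand curves. For example, if giving the product away more than quadruples demand relative to the monopoly price, then some below-average products are worth carrying. For a suitable demand curve, the acceptable sizes can be exactly 2, 7 and 30.

We close the Introduction with the related literature. The intensity control formulation goes back to Gallego and van Ryzin (1994), and Aviv and Pazgal (2002) add Bayesian learning of the arrival rate. Farias and Van Roy (2010) study the discounted problem and give performance guarantees for a pricing heuristic. Their model has no terminal reward, so an extra unit never hurts and acceptance is not an issue. Mason and Välimäki (2011) consider the sale of a single unit, and Gershkov, Moldovanu and Strack (2018) allow strategic buyers. Caro and Gallien (2007) treat assortment learning at fixed prices. Our optimality equation extends that of AC to general priors, and we claim no novelty for it.

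Several ideas come from outside revenue management. The terminal reward plays the role of the retirement payment of Whittle (1980). Refusing a few gambles while accepting many is the subject of Samuelson (1963) and Ross (1999), although there the gambles are independent and the effect comes from risk aversion. Increasing returns to information appear in Radner and Stiglitz (1984). Our hazard rate conditions can be read as restrictions on monopoly pass-through, in the spirit of Bulow and Pfleiderer (1983). We are not aware of earlier versions of the characterizations below.

## 2 Model Description

A price $p\ge0$ generates Poisson sales at rate $\theta\lambda(p)$. The demand curve $\lambda(\cdot)$ is known and the market size $\theta$ is not. Let $\Lambda=\lambda(0)<\infty$, let $p(\lambda)$ be the inverse demand, and let $c(\lambda)=\lambda p(\lambda)$. We assume throughout that demand is *regular*: $c$ is continuous and strictly concave on $[0,\Lambda]$, continuously differentiable on $(0,\Lambda]$, and $c(0)=c(\Lambda)=0$. We write $\lambda^*$ for its maximizer, and set $p^*=p(\lambda^*)$, $c^*=c(\lambda^*)$ and $p_\infty=p(0+)\le\infty$.

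A *prior* is a probability measure $\mu$ with compact support in $(0,\infty)$. Its mean is $\bar\theta$. A policy $\pi$ selects an intensity $\lambda_t\in[0,\Lambda]$ as a predictable function of past sales. Let $\tau_k$ and $p_k$ be the time and price of the $k$th sale. For a discount rate $r>0$, let $Y_k=e^{-r\tau_k}$, with $Y_0=1$. After the last unit is sold the retailer collects $R>0$, the value of a free shelf. Thus

$$J_n(\pi,\theta)=\mathbb E_\theta\Big[\sum_{k=1}^nY_kp_k+Y_nR\Big],\qquad V(n,\mu)=\sup_\pi\int J_n(\pi,\theta)\,\mu(d\theta),\qquad V(0,\mu)=R. \tag{1}$$

We write $V(n,\mu;R)$ when $R$ varies, and $W(n,\theta)$ for the value when $\theta$ is known. Clearly $V(n,\mu)\le\int W(n,\theta)\mu(d\theta)$. Expectations without a subscript include the average over $\theta$.

A retailer who refuses the batch collects $R$ at once. The *acceptance set* is therefore

$$A(\mu)=\{n\ge1: V(n,\mu)>R\}.$$

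The *break-even* market size is $\theta_0=rR/c^*$, which AC normalize to one.

We need some notation for the static problem. For $z<p_\infty$, let $\Pi(z)=\max_\lambda\{c(\lambda)-z\lambda\}$ be the monopoly profit at unit cost $z$. Let $\ell(z)$ be the maximizer and $M(z)=\Pi(z)/\ell(z)$ the markup. The function $\ell$ is positive, continuous and nonincreasing, $\Pi'=-\ell$, and $M(0)=p^*$. The inverse $f=\Pi^{-1}$ is defined on $(0,\infty)$ and satisfies

$$f(y)=\max_{0<\lambda\le\Lambda}\Big\{p(\lambda)-\frac y\lambda\Big\},\qquad f'(y)=-\frac1{\ell(f(y))},\qquad f(c^*)=0. \tag{2}$$

Let $h(p)=-\lambda'(p)/\lambda(p)$ be the hazard rate of reservation prices on $[0,p_\infty)$. Note that $h(p^*)=1/p^*$. Our three conditions are the following.

- **(ENV)** $\lambda(p)\le\lambda^*\big(2p^*/(p+p^*)\big)^2$ for all $p\ge0$.
- **(SC)** $h(p)\le h(p^*)$ for $p<p^*$, and $h(p)\ge h(p^*)$ for $p>p^*$.
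- **(IFR)** $h$ is nondecreasing.

Condition (IFR) is the one AC use to compare selling rates, and it covers their exponential, linear and quadratic examples. It implies (SC). In turn, (SC) gives $\lambda(p)\le\lambda^*e^{1-p/p^*}$, and this implies (ENV) because $e^{-y}\le1/(1+y)$ for $y>-1$.

We have $M(z)=1/h(p(\ell(z)))$ for $z\ge c'(\Lambda)$, and $M(z)=-z$ for smaller $z$. Hence

$$\text{(SC)}\iff zM(z)\le zp^*\ \text{ for all }z,\qquad\qquad\text{(IFR)}\iff M\text{ is nonincreasing}. \tag{3}$$

Call $I_t=\int_0^t\lambda_s\,ds$ the *exposure* at time $t$. After $k$ sales and exposure $x$, the posterior is $\mu_{k,x}(d\theta)\propto\theta^ke^{-\theta x}\mu(d\theta)$. Its mean $a_k(x)$ is nonincreasing in $x$, since $-a_k'$ is the posterior variance. We put $X_k=I_{\tau_k}$ and $\mu_k=\mu_{k,X_k}$.

**Proposition 1** *Fix $n$, $\mu$ and $R$. Let $v_k(x)=V(n-k,\mu_{k,x})$ and $z_k=f(rv_k/a_k)$.*

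*i) For $k<n$, the function $v_k$ is continuously differentiable, nonincreasing, bounded, and bounded away from zero. It satisfies*
$$v_k'=a_k\,(v_k-v_{k+1}-z_k). \tag{4}$$

*ii) The intensity $\ell(z_k(x))$ is optimal in state $(k,x)$. The resulting expected sales rate is*
$$s_k=a_k\,\ell(z_k)=\frac{rv_k}{M(z_k)}. \tag{5}$$

*iii) For every policy and every $j\le n$,*
$$V(n,\mu)\ge\mathbb E\Big[\sum_{k=1}^jY_kp_k+Y_jV(n-j,\mu_j)\Big], \tag{6}$$
*with equality for the policy in (ii).*

Proof: Appendix A1. □

When $\theta$ is known, the optimal price is constant between sales, and (4) reduces to the recursion of AC,

$$W(n,\theta)-W(n-1,\theta)=f\big(rW(n,\theta)/\theta\big). \tag{7}$$

## 3 Accepting a Below-Average Product

A retailer who can abandon a product may try it even when $\bar\theta<\theta_0$. One who must sell out can imitate abandonment only through price, by lingering on a success and rushing through a failure. The strength of this substitute is measured by a single number,

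$$c^\sharp=\inf_{b>0}c_b,\qquad\text{where}\qquad c_b=\sup_{p\ge0}\frac{\lambda(p)\,(p+b)^2}{4b}. \tag{8}$$

**Proposition 2** *Fix a regular demand curve and $r>0$.*

*i) Let $c_b<\infty$ and $\rho_b=R/(R+b)$. For all $n$ and $\mu$,*
$$V(n,\mu)\le\rho_b^n\,R+(1-\rho_b^n)\,\bar\theta c_b/r.$$
*In particular, $A(\mu)$ is empty whenever $\bar\theta c^\sharp\le rR$.*

*ii) For every $\gamma\in(0,c^\sharp)$ there are $R$ and a prior with at most two atoms such that $rR=\gamma\bar\theta$ and $A(\mu)$ is nonempty.*

*iii) We have $c^\sharp\ge c^*$, with equality if and only if (ENV) holds.*

Proof: Appendix A3. □

Over all priors, opportunity costs and batch sizes, the infimum of $\bar\theta/\theta_0$ among acceptable products is therefore exactly $c^*/c^\sharp$. Below-average products are always refused if and only if (ENV) holds.

**Remarks.**

1. Condition (ENV) says that $\lambda(p)^{-1/2}$ lies above its tangent at $p^*$. It holds whenever this function is convex, which is the $\tfrac12$-strong regularity of Cole and Roughgarden (2014).

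2. Consider $\lambda(p)=(1+p)^{-\alpha}$ with $\alpha>1$. Then $c^\sharp=c^*$ if $\alpha\ge2$, while $c^\sharp=\infty$ if $\alpha<2$. Condition (SC) fails for every $\alpha$.

3. Suppose $\Lambda=k\lambda^*$ with $k>4$. Taking $p=0$ and $p=p^*$ in (8) gives $c^\sharp\ge c^*k/(4\sqrt k-4)>c^*$.

## 4 Batch Size Under a Single-Crossing Hazard Rate

We now turn to the marginal value $\Delta_n(\mu)=V(n,\mu)-V(n-1,\mu)$, which can have either sign. An additional unit differs from the previous one in two ways. It is sold with better information, and it is reached after a delay that depends on the market. The first effect is always favorable. Condition (SC) ensures that the second does not reverse it.

**Proposition 3** *Suppose (SC) holds. For every $R$, every prior and every $n\ge1$,*
$$\Delta_{n+1}(\mu)\ \ge\ \frac{R}{R+p^*}\,\Delta_n(\mu). \tag{9}$$
*The inequality is strict unless $\mu$ is the point mass at $\theta_0$.*

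Proof: Appendix A4. □

The constant in (9) does not depend on the prior. It is the expected discount factor over one sale of a break-even product priced at $p^*$.

**Corollary 1** *Suppose (SC) holds.*

*i) The value $V(n,\mu)$ is first nonincreasing and then nondecreasing in $n$. At a fixed belief, the optimal price is first nondecreasing and then nonincreasing in $n$. Either phase may be absent.*

*ii) If $\bar\theta\le\theta_0$, then $A(\mu)$ is empty. Otherwise $A(\mu)=\{n_0,n_0+1,\dots\}$ for some finite $n_0$.*

*iii) Let $\mu$ put mass $q$ on $\theta_L<\theta_0$ and mass $1-q$ on $\theta_H>\theta_0$. The belief $\hat q(n)$ at which $V(n,\mu)=R$ is strictly increasing in $n$ and converges to $(\theta_H-\theta_0)/(\theta_H-\theta_L)$.*

Proof: By (9), once an increment is nonnegative, so are all later ones. The optimal price $p(\ell(f(rV/\bar\theta)))$ is nonincreasing in $V$. This gives (i). Part (ii) follows from (i), Proposition 2 and the limit $V(n,\mu)\to\bar\theta c^*/r$ in Lemma A1.

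For (iii), $V$ is convex and continuous in $q$. By Lemma A1 it exceeds $R$ at $q=0$ and is below $R$ at $q=1$. So $\hat q(n)$ is unique, and $V(n,\mu)>R$ exactly when $q<\hat q(n)$. At $q=\hat q(n)$ the first $n$ increments sum to zero, so one of them is nonnegative. Hence $\Delta_{n+1}>0$, and $\hat q(n+1)>\hat q(n)$. The limit follows from (ii). □

Part (iii) is the pattern displayed in Figure 4 of AC. The next result shows that its hypothesis cannot be weakened.

**Proposition 4** *Fix $r>0$ and a regular demand curve that violates (SC). There are $R$, a two-point prior and batch sizes $n_1<n_2$ such that $V(n_1,\mu)>R>V(n_2,\mu)$.*

Proof: Appendix A5. □

Thus (SC) is exactly what is needed for the value to be U-shaped for all $R$ and $\mu$. It is also exactly what is needed for a batch larger than an acceptable one to be always acceptable.

## 5 One Large Batch or Several Small Ones

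Suppose the retailer must sell $n+m$ units. He can take them all of one product. Alternatively, he can sell $n$ units of one product and then $m$ units of another, with the two market sizes drawn independently from $\mu$. The first product reveals nothing about the second, so the diversified plan is worth $V(n,\mu;V(m,\mu;R))$.

**Proposition 5** *Fix a regular demand curve and $r>0$.*

*i) If (IFR) holds, then for all $R$, $\mu$ and $n,m\ge1$,*
$$V(n+m,\mu;R)\ \ge\ V\big(n,\mu;V(m,\mu;R)\big). \tag{10}$$
*For $n=1$, inequality (10) holds without (IFR).*

*ii) If (IFR) fails, then (10) is violated for some $R$, some two-point prior and some $n=m$.*

Proof: Appendix A6. □

By induction, under (IFR) a single batch dominates every division of the same total into consecutive batches of independent products. The reason is a correlation. Under (IFR), the first $n$ units tend to sell out early when the news is good. The remaining units of the same product are then discounted least when they are worth most. Without (IFR), good news can raise the price so much that sales slow down, and a fresh draw may be preferable.

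## 6 Batch Size Under General Demand

Without the three conditions, the acceptance set obeys only two restrictions.

**Proposition 6** *A set $A\subseteq\{1,2,\dots\}$ is the acceptance set of some instance with regular demand if and only if one of the following holds.*

*i) $A$ contains every positive integer.*

*ii) $1\notin A$, and $A$ is finite or has a finite complement.*

*Each such set is realized by a prior with at most three atoms.*

Proof: Appendix B. □

Concavity of the revenue function therefore gives no guarantee that the acceptable sizes form an interval. Any finite list of accept and refuse decisions for sizes $2,\dots,N$ is consistent with optimal Bayesian pricing.

## 7 Extensions

### 7.1 Endogenous Opportunity Cost

Consider a store that sells an endless sequence of independent products with prior $\mu$, each in a batch of size $n$. The value $R_n$ of its shelf solves $V(n,\mu;R_n)=R_n$. The map $R\mapsto V(n,\mu;R)$ is a contraction, because $\mathbb E_\theta Y_n\le\theta\Lambda/(r+\theta\Lambda)$, and its limit at $R=0$ is positive. So $R_n$ is unique, and size $n$ is acceptable exactly when $R<R_n$.

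Proposition 2 now says that the supremum of $rR_n/\bar\theta$ over priors and batch sizes is $c^\sharp$. Corollary 1 and Proposition 4 say that $R_n$ is nondecreasing in $n$ for every prior if and only if (SC) holds. In that case $R_n\uparrow\bar\theta c^*/r$.

### 7.2 The Option to Stop

Let $U(n,\mu;R)$ be the value when the retailer may discard his stock and collect $R$ at any time. The obligation to sell out turns out to be essential to Propositions 2 and 5.

**Proposition 7** *Fix any regular demand curve and $r>0$. There are instances with two-point priors in which $U(n,\mu;R)>R$ and $\bar\theta/\theta_0$ is arbitrarily small. There are also instances with two-point priors in which $U(n,\mu;U(n,\mu;R))>U(2n,\mu;R)$.*

Proof: Appendix A7. □

## 8 Concluding Remarks

We have asked which batches a retailer should accept when he must sell out and learns the market size only through sales. For regular demand and compactly supported priors, three nested conditions give exact answers. Condition (ENV) rules out bets on below-average products. Condition (SC) makes acceptance a matter of a minimum batch size. Condition (IFR) removes any gain from splitting a batch among independent products sold in turn. Without these conditions, the acceptance set is arbitrary apart from the two restrictions in Proposition 6.

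Two questions remain open. The construction behind Proposition 6 uses three atoms, and we do not know which acceptance sets occur with two. We have also left out purchase costs. A linear cost paid at time zero does not affect the comparison in Section 5, and it can only shrink the acceptance set. Our results do not, however, describe the shape of the value net of that cost.

## APPENDIX A: Main Proofs

### A1. Proof of Proposition 1

Let $\mu$ be supported in $[\theta_-,\theta_+]$. Put $v_-=\min\{R,\theta_-c^*/r\}$ and $v_+=\max\{R,\theta_+c^*/r\}$. We construct solutions $u_k$ of (4) by backward induction from $u_n\equiv R$.

Suppose $u_{k+1}$ is continuous and nonincreasing, with values in $[v_-,v_+]$. Define

$$G(x,v)=v-u_{k+1}(x)-f\big(rv/a_k(x)\big).$$

This function is nondecreasing in $x$, and it is increasing and locally Lipschitz in $v$. Moreover $G(x,v_-)\le0\le G(x,v_+)$. Hence the solution of $u'=a_kG(x,u)$ with $u(L)=R$ stays in $[v_-,v_+]$ on $[0,L]$. Letting $L\to\infty$, the Arzelà–Ascoli theorem gives a solution $u_k$ on $[0,\infty)$ with values in $[v_-,v_+]$.

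Suppose $G(x_0,u_k(x_0))=\gamma>0$ at some point. The monotonicity of $G$ then gives $u_k'\ge\theta_-\gamma$ on $[x_0,\infty)$, which contradicts boundedness. So $u_k$ is nonincreasing. This step follows Lemma B2 of AC.

Set $z_k=f(ru_k/a_k)$. In their own filtration, sales have intensity $a_k(x)\lambda_t$ in state $(k,x)$ (Brémaud 1981). Consider the discounted revenue collected by time $t$ plus $e^{-rt}u_k(I_t)$, stopped at $\tau_n$. Its drift is

$$e^{-rt}\big[a_kc(\lambda_t)+a_k\lambda_t(u_{k+1}-u_k)+\lambda_tu_k'-ru_k\big]=e^{-rt}a_k\big[c(\lambda_t)-z_k\lambda_t-\Pi(z_k)\big].$$

The drift is nonpositive, and it vanishes when $\lambda_t=\ell(z_k)$. The $u_k$ are bounded, and expected total revenue is at most $\theta_+c^*/r$. Optional stopping from an arbitrary initial state therefore gives $u_k=v_k$, the optimality of $\ell(z_k)$, and (6). Equation (5) restates $rv_k=a_k\Pi(z_k)$. □

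The optimal intensity is bounded away from zero, so under it every $\tau_k$ is finite almost surely.

### A2. Two Auxiliary Results

**Lemma A1** *Let $e_n(\theta)=W(n,\theta)-\theta c^*/r$. Then*
$$e_n(\theta)=\frac{\theta\lambda_n(\theta)}{r+\theta\lambda_n(\theta)}\,e_{n-1}(\theta),$$
*where $\lambda_n(\theta)\in(0,\Lambda]$ and $\lambda_n\to\lambda^*$ uniformly on compact subsets of $(0,\infty)$. Moreover $V(n,\mu)\to\bar\theta c^*/r$.*

Proof: By (7), $e_n-e_{n-1}=f(c^*+re_n/\theta)$. The mean value theorem and (2) give the displayed identity, with $\lambda_n=\ell(f(y))$ for some $y$ between $c^*$ and $c^*+re_n/\theta$. Since $\lambda_n\le\Lambda$, we get $e_n\to0$ uniformly on compact sets, and hence $\lambda_n\to\lambda^*$.

It follows that $\limsup V(n,\mu)\le\bar\theta c^*/r$. The constant price $p^*$ earns revenue $\theta c^*(1-\mathbb E_\theta Y_n)/r$, which gives the matching lower bound. □

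The three converses use a large-market limit. Fix $\vartheta_1,\vartheta_2>0$ and probabilities $q_1,q_2$, and let $\mu^K$ put mass $q_i$ on $K\vartheta_i$. Let $g_i(w)=f(rw/\vartheta_i)$. Let $\varphi_i(t,y)$ solve $\partial_t\varphi_i=g_i(\varphi_i)$ with $\varphi_i(0,y)=y$, and put $\varphi=q_1\varphi_1+q_2\varphi_2$.

**Lemma A2** *If $K\to\infty$, $n_K/K\to t>0$ and $R_K/K\to y>0$, then $V(n_K,\mu^K;R_K)/K\to\varphi(t,y)$.*

Proof: By (7), the numbers $w_k=W(k,K\vartheta_i)/K$ satisfy $w_k-w_{k-1}=g_i(w_k)/K$. This is the implicit Euler scheme with step $1/K$. By Lemma A1 the iterates stay between $R_K/K$ and $\vartheta_ic^*/r$, where $g_i$ is Lipschitz. So $w_{n_K}\to\varphi_i(t,y)$, which proves the upper bound.

For the lower bound we may assume $\vartheta_1\ne\vartheta_2$. Sell the first $j=\lfloor\sqrt K\rfloor$ units at price $p^*$. In market $i$, $K\tau_j/j\to1/(\vartheta_i\lambda^*)$ in probability. Hence $\tau_j\to0$ in probability, and the market is identified with probability tending to one. Then follow the optimal policy for the identified market. All cash flows are nonnegative, so the payoff in market $i$ is at least $(1-o(1))\,W(n_K-j,K\vartheta_i)$. □

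Since $g_i$ is continuously differentiable, we have, uniformly for $y$ near 1,

$$\varphi_i(t,y)=y+tg_i(y)+\tfrac12t^2g_i(y)g_i'(y)+o(t^2). \tag{a1}$$

If $\vartheta_i=r/\Pi(z_i)$ for a number $z_i<p_\infty$, then (2) gives

$$g_i(1)=z_i,\qquad g_i'(1)=-M_i,\qquad\text{where }M_i=M(z_i). \tag{a2}$$

Below, a bar denotes the average with weights $q_1,q_2$.

### A3. Proof of Proposition 2

**Part (i).** For $y>0$ and $\lambda\in(0,\Lambda]$, definition (8) and the arithmetic–geometric mean inequality give

$$p(\lambda)+b\le2\sqrt{bc_b/\lambda}\le bc_b/y+y/\lambda.$$

Hence $f(y)\le b(c_b/y-1)$ by (2).

Fix $\theta$. Let $S=\theta c_b/r$ and $\widehat W_k=\rho_b^kR+(1-\rho_b^k)S$. The numbers $S-\widehat W_k$ and $\widehat W_k-R$ have the same sign, so

$$f\big(r\widehat W_k/\theta\big)\le b\,\frac{S-\widehat W_k}{\widehat W_k}\le b\,\frac{S-\widehat W_k}{R}=\widehat W_k-\widehat W_{k-1}.$$

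The map $w\mapsto w-f(rw/\theta)$ is increasing. Comparison with (7) therefore gives $W(k,\theta)\le\widehat W_k$ by induction on $k$. Integrating over $\theta$ proves the bound.

If $\bar\theta c^\sharp\le rR$, the bound gives $V(n,\mu)-R\le\bar\theta(c_b-c^\sharp)/r$. Taking the infimum over $b$ shows that $A(\mu)$ is empty.

**Part (ii).** Let $\mathcal K$ be the convex hull of the curve $\{(\lambda^{-1/2},p(\lambda)):0<\lambda\le\Lambda\}$. Let $\Gamma=\sup\{p/u^2:(u,p)\in\mathcal K\}$, which is at least $c^*$. We first show that $\Gamma\ge c^\sharp$.

Suppose $\Gamma<\infty$. Then $\mathcal K$ is disjoint from the open convex set $\{(u,p)\in\mathbb R^2:p>\Gamma u^2\}$. A separating line cannot be vertical, and it can be raised until it touches the parabola. Thus $p\le2\Gamma u_0u-\Gamma u_0^2$ on $\mathcal K$ for some $u_0$. We have $u_0>0$ because $\mathcal K$ contains points with $u,p>0$. With $b=\Gamma u_0^2$, the inequality reads $\lambda(p)(p+b)^2\le4\Gamma b$. So $c^\sharp\le c_b\le\Gamma$.

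Every point of $\mathcal K$ lies in a triangle with vertices on the curve. Moving it upward to an edge does not decrease $p/u^2$. Hence, for $\gamma<c^\sharp$, there are two points $(u_i,p_i)$ on the curve and weights $q_i$ with $\bar p>\gamma\bar u^2$.

Take $\vartheta_i=ru_i/(\gamma\bar u)$ and $R_K=K$. The mean of $\mu^K$ is then $rR_K/\gamma$. Using $\lambda=u_i^{-2}$ in (2),

$$\partial_t\varphi(0,1)=\sum_iq_if(r/\vartheta_i)\ge\bar p-\gamma\bar u^2>0.$$

So $\varphi(t,1)>1$ for small $t$. By Lemma A2, the size $\lfloor tK\rfloor$ is acceptable for large $K$.

**Part (iii).** We have $c_b\ge\lambda^*(p^*+b)^2/(4b)\ge c^*$, and the middle term approaches $c^*$ only as $b\to p^*$. Also, $c_b$ is lower semicontinuous in $b$. Hence $c^\sharp=c^*$ if and only if $c_{p^*}\le c^*$, which is (ENV). □

### A4. Proof of Proposition 3

Write $\rho=R/(R+p^*)$. The proof reduces (9) to a statement about one unit.

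**Lemma A3** *Suppose (SC) holds. Under the optimal policy for one unit and prior $\nu$,*
$$\mathbb E\big[Y_1\,\Delta_1(\nu_{1,X_1})\big]\ge\rho\,\Delta_1(\nu).$$
*The inequality is strict unless $\nu$ is the point mass at $\theta_0$.*

Proof: Let $a,z,s$ be the functions $a_0,z_0,s_0$ of Proposition 1 for this problem, and let $d(x)=\Delta_1(\nu_{0,x})$. By (4), $d'=a(d-z)$. Since $d'\le0$, we have $d\le z$.

*Step 1: $z(x)\le\Delta_1(\nu_{1,x})$ for $x>0$.* Let $\pi$ be optimal for one unit and prior $\nu_{0,x}$, and put $j(\theta)=J_1(\pi,\theta)-R$. The function $y\mapsto d(y)-\int j\,d\nu_{0,y}$ is nonnegative and differentiable, and it vanishes at $y=x$. So its derivative vanishes there, which gives

$$d'(x)=a(x)\,d(x)-\int\theta j\,d\nu_{0,x}=a(x)\Big(d(x)-\int j\,d\nu_{1,x}\Big).$$

Hence $z(x)=\int j\,d\nu_{1,x}$. This is at most $\Delta_1(\nu_{1,x})$, because $\pi$ is feasible for the prior $\nu_{1,x}$.

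*Step 2: a representation of $d(0)$.* Before the sale, the bounded process $e^{-rt}d(I_t)\mathbf 1_{\{t<\tau_1\}}$ has compensated drift

$$e^{-rt}\big(-rd+\ell(z)d'-sd\big)=-e^{-rt}(rd+sz).$$

The sale has intensity $s$, and $r/s=M(z)/(R+d)$ by (5). Therefore

$$d(0)=\mathbb E\int_0^{\tau_1}e^{-rt}s\Big(z+\frac{rd}s\Big)dt=\mathbb E\Big[Y_1\Big(z+\frac{M(z)\,d}{R+d}\Big)(X_1)\Big].$$

*Step 3: the bound.* Since $R+d>0$, we have $d/(R+d)\le d/R\le z/R$, with equality throughout only if $d=z=0$. Together with (3), this gives

$$z+\frac{M(z)\,d}{R+d}\le z+\frac{M(z)\,z}R\le\frac z\rho.$$

Combining the three steps proves the inequality.

The variable $X_1$ has a positive density on $(0,\infty)$, and $d$ and $z$ are continuous. So equality forces $d\equiv z\equiv0$. Then $rR/a\equiv c^*$, so $a\equiv\theta_0$. Thus $\nu$ has zero variance and is the point mass at $\theta_0$. □

Now take all expectations under the optimal policy for $n$ units and prior $\mu$. This policy is feasible for $n-1$ units. Comparing its payoff there with the equality case of (6) at $j=n-1$ gives

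$$\Delta_n(\mu)\le\mathbb E\big[Y_{n-1}\Delta_1(\mu_{n-1})\big].$$

The same policy can be used for the first $n$ sales out of $n+1$. Inequality (6) for $n+1$ units, with $j=n$, gives

$$\Delta_{n+1}(\mu)\ge\mathbb E\big[Y_n\Delta_1(\mu_n)\big].$$

After sale $n-1$, the policy is the optimal one-unit policy for $\mu_{n-1}$. Applying Lemma A3 conditionally on the history at $\tau_{n-1}$ yields

$$\mathbb E\big[Y_n\Delta_1(\mu_n)\big]\ge\rho\,\mathbb E\big[Y_{n-1}\Delta_1(\mu_{n-1})\big].$$

The last three displays prove (9). Strictness follows because $Y_{n-1}>0$ and $\mu_{n-1}$ has the same support as $\mu$. □

### A5. Proof of Proposition 4

By (3), some $z$ satisfies $z(M(z)-p^*)>0$. Since $M$ is continuous and $M(0)=p^*$, there are $z_1<0<z_2$ with $M_1<M_2$. Take $\vartheta_i=r/\Pi(z_i)$, and choose the weights so that $\bar z=0$. By (a1) and (a2),

$$\varphi(t,1)=1-\tfrac12t^2\,q_2z_2\,(M_2-M_1)+o(t^2).$$

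Fix $t_2>0$ with $\varphi(t_2,1)<1$. Moving a little weight to market 2 preserves this inequality and makes $\partial_t\varphi(0,1)=\bar z$ positive. Then $\varphi(t_1,1)>1$ for some $t_1\in(0,t_2)$. Apply Lemma A2 with $R_K=K$ and $n_i=\lfloor t_iK\rfloor$. □

### A6. Proof of Proposition 5

**Part (i).** Put $R'=V(m,\mu;R)$. Use the optimal policy for $n$ units, prior $\mu$ and terminal reward $R'$. By (6) for $n+m$ units and terminal reward $R$,

$$V(n+m,\mu;R)\ge V(n,\mu;R')+\mathbb E\big[Y_n\big(V(m,\mu_n;R)-R'\big)\big]. \tag{a3}$$

The function $V(m,\cdot\,;R)$ is a supremum of linear functionals, and $\mathbb E\mu_n=\mu$. Hence $\mathbb E\,V(m,\mu_n;R)\ge R'$. It remains to show that $Y_n$ and $V(m,\mu_n;R)$ have nonnegative covariance.

Under (IFR), each $s_k$ is nonincreasing, by the argument of Proposition 6 of AC. Indeed, let $x<x'$. If $z_k(x')\ge z_k(x)$, then both factors in $s_k=a_k\ell(z_k)$ are no larger at $x'$. Otherwise $M(z_k(x'))\ge M(z_k(x))$, and the conclusion follows from $s_k=rv_k/M(z_k)$.

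The compensator increments $Z_{k+1}=\int_{X_k}^{X_{k+1}}a_k(x)\,dx$, for $0\le k<n$, are independent unit exponentials. Let $\xi_k(u,x)$ solve $\partial_u\xi_k=1/a_k(\xi_k)$ with $\xi_k(0,x)=x$. It is nondecreasing in both arguments, and

$$X_{k+1}=\xi_k(Z_{k+1},X_k),\qquad\tau_{k+1}-\tau_k=\int_0^{Z_{k+1}}\frac{du}{s_k(\xi_k(u,X_k))}.$$

By induction, $X_n$ and $\tau_n$ are nondecreasing in each of $Z_1,\dots,Z_n$. For $n=1$ this needs no monotonicity of $s_0$.

By Proposition 1, $V(m,\mu_{n,x};R)$ is nonincreasing in $x$. So $Y_n$ and $V(m,\mu_n;R)$ are bounded, coordinatewise nonincreasing functions of independent random variables. Any two such functions have nonnegative covariance (Harris 1960; Esary, Proschan and Walkup 1967). The last term in (a3) is therefore nonnegative.

**Part (ii).** By (3) there are $z_1<z_2$ with $M_1<M_2$. Take $\vartheta_i=r/\Pi(z_i)$ and $q_1=q_2=\frac12$. By (a1) and (a2),

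$$\varphi(2t,1)=1+2t\bar z-2t^2\,\overline{zM}+o(t^2),$$

$$\varphi(t,\varphi(t,1))=1+2t\bar z-t^2\,\overline{zM}-t^2\,\bar z\,\bar M+o(t^2).$$

The second exceeds the first by $\frac14t^2(z_2-z_1)(M_2-M_1)+o(t^2)$, which is positive for small $t$. Take $n=m=\lfloor tK\rfloor$ and $R=K$. Lemma A2, applied to the single batch and to each of the two smaller batches in turn, completes the proof. □

### A7. Proof of Proposition 7

When $\theta$ is known, the value with the option to stop is $\max\{W(n,\theta),R\}$ (AC, Section 3). The proof of Lemma A2 therefore applies to $U$, with the retailer stopping after the test phase if the identified market is below break-even. The limit is

$$\psi(t,y)=\sum_iq_i\max\{\varphi_i(t,y),y\}.$$

Take $R_K=K$, $\vartheta_2=2r/c^*$ and $\vartheta_1<r/c^*$. Then $\psi(t,1)>1$ whenever $q_2>0$. Letting $\vartheta_1$ and $q_2$ be small proves the first claim.

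For the second claim take $q_1=q_2=\frac12$. As $t\to\infty$, $\psi(2t,1)\to\frac32$, while $\psi(t,\psi(t,1))\to\frac74$. □

## APPENDIX B: Proof of Proposition 6

### B1 Necessity

Suppose $1\in A(\mu)$, and suppose $V(m,\mu;R)>R$ for some $m\ge1$. By (10) with $n=1$,

$$V(m+1,\mu;R)\ge V\big(1,\mu;V(m,\mu;R)\big)\ge V(1,\mu;R)>R.$$

By induction every size is acceptable.

Next we show that $A(\mu)$ is finite or cofinite. If $\bar\theta\ne\theta_0$, this follows from $V(n,\mu)\to\bar\theta c^*/r\ne R$. If $\mu$ is the point mass at $\theta_0$, then $V\equiv R$.

In the remaining case $\bar\theta=\theta_0$, and $\mu([\theta_1,\infty))>0$ for some $\theta_1>\theta_0$. Choose $\alpha$ and $\alpha'$ with

$$\frac{\theta_0\lambda^*}{r+\theta_0\lambda^*}<\alpha<\alpha'<\frac{\theta_1\lambda^*}{r+\theta_1\lambda^*}.$$

Recall that $e_0(\theta)=R(1-\theta/\theta_0)$. By Lemma A1 there are constants $\kappa,\kappa'>0$ such that, on the support of $\mu$,

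- $e_n\le\kappa\alpha^n$ for $\theta<\theta_0$,
- $e_n\le0$ for $\theta\ge\theta_0$,
- $e_n\le-\kappa'(\alpha')^n$ for $\theta\ge\theta_1$.

Hence $V(n,\mu)-R\le\int e_n\,d\mu<0$ for all large $n$, and $A(\mu)$ is finite.

### B2 Construction

A known $\theta>\theta_0$ realizes the set of all sizes. So let $A$ be finite or cofinite, with $1\notin A$. Put $\sigma_n=1$ for $n\in A$ and $\sigma_n=-1$ otherwise, and let $\sigma_\infty$ be the eventual value. We take $r=R=\Lambda=1$.

The prior will have two small markets, in which it is nearly optimal to give the product away, and one rare large market. We design the demand curve so that the gain in the large market offsets the loss in the small ones, up to a margin $\eta\sigma_n$.

**The target values.** Let $L_n=\frac12\big((2/3)^n+(3/4)^n\big)$. For $\eta\ge0$ and $k\ge1$, define

$$y_0=0,\qquad y_k=1-L_{k+1}+\eta\sigma_{k+1},\qquad d_k=y_k-y_{k-1},\qquad\beta_k=d_{k+1}/d_k.$$

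Let $y_\infty=1+\eta\sigma_\infty$.

At $\eta=0$ we have $d_k=\frac16(2/3)^k+\frac18(3/4)^k$ for $k\ge2$. So $\beta_2,\beta_3,\dots$ increase strictly within $(\frac23,\frac34)$, while $\beta_1<\frac12$. Only finitely many $d_k$ depend on $\eta$. We can therefore fix $\eta>0$ so small that all $d_k$ are positive, the $\beta_k$ increase strictly within $(0,\frac34)$, and

$$\max\{y_1,L_1\}\le1-\eta,\qquad\frac{y_\infty-y_2}{y_\infty-y_1}\ge\frac23. \tag{b1}$$

The last condition can be met because the ratio equals $L_3/L_2>\frac23$ at $\eta=0$.

Choose $d_0$ so large that $\beta_0=d_1/d_0<\beta_1$. Define

$$C(s)=\inf_{k\ge0}\{y_k+sd_k\},\qquad H(y)=\sup_{s\ge0}\frac{C(s)+sy}{1+s}.$$

The function $C$ is concave and nondecreasing on $[0,\infty)$. It is at most $y_\infty$ and equals $d_0s$ near zero.

Lines $k$ and $k+1$ in its definition cross at $s=\beta_k/(1-\beta_k)$. These points increase with $k$, so every line attains the infimum somewhere. For $k\ge1$ we thus have $C(s)+sy_{k-1}\le(1+s)y_k$, with equality for some $s$. Hence

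$$H(y_{k-1})=y_k.$$

The function $H$ is convex, nondecreasing and 1-Lipschitz, so $H(y_\infty)=y_\infty$. We claim that

$$H(1-\eta)\le1-\eta/3. \tag{b2}$$

If $\sigma_\infty=-1$, then $H(1-\eta)=1-\eta$. If $\sigma_\infty=1$, then convexity on $[y_1,y_\infty]$ and (b1) give $H(1-\eta)\le1+\eta-\frac23\cdot2\eta$. This proves (b2).

**The demand curve.** For a large integer $K$, put $\varepsilon=K^{-1/2}$ and

$$\widetilde C_K(s)=\int_0^1C(us)\,Ku^{K-1}du,\qquad C_K(s)=\Big(1-\frac sK\Big)\widetilde C_K(s),\qquad c(\lambda)=\varepsilon\,C_K(K\lambda).$$

The function $\widetilde C_K$ is continuous, concave and strictly increasing, and it vanishes at zero. It is continuously differentiable for $s>0$, since it equals $Ks^{-K}\int_0^sC(t)t^{K-1}dt$. Hence

$$C_K'=(1-s/K)\,\widetilde C_K'-\widetilde C_K/K$$

is strictly decreasing on $(0,K]$, and $c$ is regular on $[0,1]$. Also $C_K\le C$, $C_K\to C$ pointwise, and $c^*\le\varepsilon y_\infty$.

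**The prior.** Let $\mu$ put mass $\varepsilon$ on $\theta=K$, and mass $(1-\varepsilon)/2$ on each of $\theta=2$ and $\theta=3$.

### B3 Verification

In this section, $o(1)$ denotes a term that vanishes as $K\to\infty$, uniformly in $n$ and in the policy.

**The large market.** When $\theta=K$, the sales rate $s$ requires the price $C_K(s)/(\varepsilon s)$. So the one-unit value with terminal reward $y/\varepsilon$ is $H_K(y)/\varepsilon$, where

$$H_K(y)=\max_{0\le s\le K}\frac{C_K(s)+sy}{1+s}.$$

The functions $H_K$ are nondecreasing and 1-Lipschitz. They satisfy $H_K\le H$ and converge pointwise to $H$.

The numbers $w_k=\varepsilon W(k,K)$ satisfy $w_0=\varepsilon$ and $w_k=H_K(w_{k-1})$. Hence $w_k\to y_k$ for each $k$. For large $K$ we have $w_0<w_1$ and $w_0\le y_\infty$, so the sequence $(w_k)$ is nondecreasing and bounded by $y_\infty$. Since $y_k\uparrow y_\infty$, it follows that $\sup_k|w_k-y_k|\to0$.

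Put $B_n=y_{n-1}+L_n$. Then $B_1=L_1$, and $B_n=1+\eta\sigma_n$ for $n\ge2$. We show that

$$B_n-o(1)\ \le\ V(n,\mu)\ \le\ H(B_n)+o(1). \tag{b3}$$

Write $\rho_\theta=\theta/(1+\theta)$, so that $L_n=\frac12(\rho_2^n+\rho_3^n)$.

**Lower bound.** Set the price to zero until the first sale. If $\tau_1\le\varepsilon$, switch to the optimal policy for $\theta=K$. Otherwise keep the price at zero.

When $\theta=K$, the payoff is at least $(1-e^{-\sqrt K})e^{-\varepsilon}W(n-1,K)$. When $\theta\in\{2,3\}$, the switch has probability at most $3\varepsilon$, so the payoff is at least $\rho_\theta^n-3\varepsilon$. Averaging over $\mu$ gives $w_{n-1}+L_n-o(1)=B_n-o(1)$.

**Upper bound.** Fix any policy. Until the first sale it follows a deterministic path. Let $T(x)\le\infty$ be the time at which exposure reaches $x$ along this path. Since $\Lambda=1$, we have $T(x+x')\ge T(x)+x'$. In market $\theta$, $\tau_1$ has the law of $T(Q_\theta)$, where $Q_\theta$ is exponential with rate $\theta$.

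Let $\theta\in\{2,3\}$, and take $Q_\theta$ and $Q_K$ independent. The event $Q_\theta\le Q_K$ has probability at most $3/K$. On its complement we use $T(Q_\theta)\ge T(Q_K)+Q_\theta-Q_K$ and the memoryless property of $Q_\theta$. This gives

$$\mathbb E_\theta Y_1\le3/K+\rho_\theta\,\mathbb E_KY_1.$$

Each later sale takes at least an independent exponential time of rate $\theta$. So $\mathbb E_\theta Y_n\le\rho_\theta^{n-1}\mathbb E_\theta Y_1$. Expected revenue in market $\theta$ is at most $3c^*=o(1)$. Hence

$$J_n(\pi,\theta)\le\rho_\theta^n\,\mathbb E_KY_1+o(1),\qquad\theta\in\{2,3\}.$$

In the large market, (6) gives $\varepsilon J_n(\pi,K)\le\mathbb E_K[Y_1(\varepsilon p_1+w_{n-1})]$. Adding the three contributions,

$$\int J_n\,d\mu\le\mathbb E_K\big[Y_1(\varepsilon p_1+w_{n-1}+L_n)\big]+o(1)\le H_K(w_{n-1}+L_n)+o(1)\le H(B_n)+o(1).$$

This proves (b3).

If $n\in A$, then $B_n=1+\eta$, and so $V(n,\mu)\ge1+\eta-o(1)$. If $n\notin A$, then $B_n\le1-\eta$, where the case $n=1$ uses (b1). By (b2), $V(n,\mu)\le1-\eta/3+o(1)$. Both bounds are uniform in $n$, so $A(\mu)=A$ for all large $K$. □
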